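\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\algfont}[1]{\texttt{#1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Ex}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{FedProto without Prototype Drift:\\ A Single-Client Proof of the Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated prototype learning, a client's objective changes whenever the server sends new prototypes. The known proof of the non-convex convergence rate of \algfont{FedProto} therefore bounds how far the global prototypes drift in a round, which requires following the updates of every client. We show that this part of the proof can be removed. We measure progress by the supervised loss, which aggregation leaves unchanged. The rate then follows, with the original constants and hyperparameter ranges, from the textbook argument for stochastic gradient descent and the triangle inequality. The proof concerns one client and uses no property of the server, so it covers every initialization and aggregation rule. It also yields a rate without the bounded-gradient assumption.
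\end{abstract}

\section{Introduction}
Federated learning (FL) lets clients train together while keeping their data private. When their architectures differ, their parameters cannot be averaged. \algfont{FedProto}, introduced by Tan et al.~\cite{tan}, averages class prototypes instead. Each client runs stochastic gradient descent (SGD) on its supervised loss plus a penalty on the distance between its own prototypes and the global ones. The main theorem of that paper~\cite[Theorem~2]{tan} gives a number of rounds after which any client's average squared gradient norm is below $\epsilon$.

The obstacle in proving it is the \emph{moving objective}. Local training lowers the regularized loss, but aggregation may raise it again. Tan et al.\ treat these phases in two lemmas. The second expands the global prototype over all clients, their samples and their local steps. The lemmas are combined into a one-round bound, which is then summed over rounds.

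However, the conclusion concerns only gradients, so we are free to choose which function values to sum. We choose the supervised loss, which does not depend on the global prototypes. In one SGD step, its change differs from that of the regularized loss only by the change of the penalty. This is controlled by the length of the client's own step, wherever the global prototypes lie.

This note makes three contributions.
\begin{itemize}
\item We prove the convergence rate of \algfont{FedProto} by summing a single one-step inequality, with no estimate of prototype drift.
\item We obtain the same rate for arbitrary global prototypes, and a version that needs no bound on the gradients.
\item We give small examples showing that the condition on the penalty weight is sharp and explaining how the original statement must be read.
\end{itemize}

\section{Related Work}
\subsection{Convergence of Federated Prototype Learning}
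The two-phase argument of~\cite{tan} is the closest earlier work and the simplest earlier proof known to us. \algfont{TinyProto}~\cite{tiny} extends its aggregation lemma to sparse prototypes under a non-expansiveness assumption. The analyses of \algfont{DFPL}~\cite{dfpl}, \algfont{PPFPL}~\cite{ppfpl} and \algfont{uFedProto}~\cite{ufed} also bound local training and aggregation separately, with \algfont{PPFPL} allowing malicious clients. Dai et al.~\cite{dai} bound the movement of smoothed prototypes, and \algfont{FedHPro}~\cite{hpro} obtains a rate of similar form for hyper-prototypes.

\subsection{Gradient Methods with Errors}
Summing a descent inequality is the standard analysis of non-convex SGD~\cite{gl,bcn}, and we take that calculation from this literature. Following a fixed objective while treating part of the update as an error is also classical~\cite{bt,as}. That viewpoint has been used for federated distillation~\cite{trust} and, with an assumed perturbation bound, for prototype anchors~\cite{bcs}.

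The biased-gradient results of~\cite{bt,as} assume that the fixed objective is smooth and control its gradient. Here both the smoothness assumption and the desired conclusion concern the moving objective. We therefore compare the increments of the two objectives rather than their gradients. This needs no smoothness of the supervised loss and preserves the constants of~\cite{tan}.

\section{Problem Setting}
\subsection{Local Objective}
Fix any client and omit its index. Its parameters are $\omega=(\phi,\nu)$, where $\phi$ parameterizes the embedding $f(\phi;x)$ and $\nu$ the classifier. It holds $J$ classes, with sample sets $D_1,\dots,D_J$. All norms are Euclidean.

\paragraph{Prototypes and loss}
The local prototype of class $j$ is $C^{(j)}(\omega)=|D_j|^{-1}\sum_{x\in D_j}f(\phi;x)$. Given global prototypes $\bar C$, a supervised loss $\cL_S$ and a weight $\lambda>0$, the local objective is
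\begin{equation}\label{eq:loss}
\cL(\omega;\bar C)=\cL_S(\omega)+\lambda\cL_R(\omega;\bar C),
\qquad
\cL_R(\omega;\bar C)=\frac1J\sum_{j=1}^J\big\|C^{(j)}(\omega)-\bar C^{(j)}\big\|.
\end{equation}
The analysis in~\cite{tan} suppresses the class index, which is the case $J=1$. A plain sum over classes is covered by replacing $\lambda$ with $J\lambda$.

\paragraph{Optimal value}
\algfont{FedProto} minimizes alternately over the parameters and the global prototypes. We write $\cL^*$ for the optimal value of the local objective over these variables. It is assumed finite, and $\Delta=\cL(\omega_0;\bar C_0)-\cL^*$ is the initial gap. The penalty is nonnegative and vanishes when $\bar C^{(j)}=C^{(j)}(\omega)$ for all $j$, so
\begin{equation}\label{eq:opt}
\cL^*=\inf_{\omega,\bar C}\cL(\omega;\bar C)=\inf_\omega\cL_S(\omega).
\end{equation}
Any smaller constant may be used in place of $\cL^*$, such as $0$ for cross-entropy.

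\subsection{Local Updates}
Each round has $E$ local steps. We number all steps consecutively by $k=0,1,\dots$, so that $T$ rounds consist of the steps $k<TE$. The first step of round $t$, written $tE+1/2$ in~\cite{tan}, is our $k=tE$. Let $\bar C_k$ be the global prototypes held during step $k$. Starting from fixed $\omega_0$ and $\bar C_0$, the client computes
\[
\omega_{k+1}=\omega_k-\eta g_k,
\]
where $\eta>0$ and $g_k$ is a stochastic gradient. We abbreviate $\cL_k=\cL(\omega_k;\bar C_k)$ and $\nabla\cL_k=\nabla_\omega\cL(\omega_k;\bar C_k)$. The symbol $\Ex_k$ denotes expectation given the history before $g_k$ is drawn, which includes $\omega_k$ and $\bar C_k$.

In \algfont{FedProto}, the server refreshes $\bar C_k$ after each round by averaging local prototypes. Our proof does not use this rule.

\section{Methodology}
\subsection{Tracking the Supervised Loss}
By Eq.~\eqref{eq:loss}, every step satisfies
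\begin{equation}\label{eq:split}
\cL_S(\omega_{k+1})-\cL_S(\omega_k)
=\big[\cL(\omega_{k+1};\bar C_k)-\cL_k\big]
+\lambda\big[\cL_R(\omega_k;\bar C_k)-\cL_R(\omega_{k+1};\bar C_k)\big].
\end{equation}
The left side telescopes over the whole run. The right side contains only one set of global prototypes. Thus $\bar C_k$ never has to be compared with $\bar C_{k+1}$.

\subsection{Convergence Analysis}
We use the four assumptions of~\cite{tan}, with constants $L_1,L_2,G>0$ and $\sigma\ge0$. We need them only for the chosen client, and we need Assumptions~\ref{as1} and~\ref{as4} only between consecutive iterates.\footnote{In~\cite{tan}, the smoothness inequalities are written for any two times. Applied across an aggregation, where $\omega$ is fixed, they would force the loss to stay constant. Neither their proof nor ours uses them in that way.}

\begin{assumption}[Smoothness]\label{as1}
For every $k$,
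\[
\cL(\omega_{k+1};\bar C_k)-\cL_k\le\langle\nabla\cL_k,\omega_{k+1}-\omega_k\rangle+\frac{L_1}{2}\|\omega_{k+1}-\omega_k\|^2 .
\]
\end{assumption}

\begin{assumption}[Gradient noise]\label{as2}
For every $k$, $\Ex_k[g_k]=\nabla\cL_k$ and $\Ex_k\|g_k-\nabla\cL_k\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Gradient size]\label{as3}
For every $k$, $\Ex\|g_k\|\le G$.
\end{assumption}

\begin{assumption}[Lipschitz embedding]\label{as4}
For every $k$ and every local sample $x$,
\[
\|f(\phi_{k+1};x)-f(\phi_k;x)\|\le L_2\|\phi_{k+1}-\phi_k\|.
\]
\end{assumption}

Bounding the two brackets in Eq.~\eqref{eq:split} gives our only estimate.

\begin{theorem}[One-step deviation]\label{th1}
Under Assumptions~\ref{as1}, \ref{as2} and~\ref{as4}, every step satisfies
\begin{equation}\label{eq:step}
\Ex_k[\cL_S(\omega_{k+1})]+\Big(\eta-\frac{L_1\eta^2}{2}\Big)\|\nabla\cL_k\|^2
\le\cL_S(\omega_k)+\frac{L_1\eta^2}{2}\sigma^2+\lambda L_2\eta\,\Ex_k\|g_k\|.
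\end{equation}
\end{theorem}

The inequality has the same form whether or not an aggregation follows the step. Summing it gives the main theorem of~\cite{tan}.

\begin{theorem}[Convergence rate of \algfont{FedProto}]\label{th2}
Suppose that Assumptions~\ref{as1}--\ref{as4} hold, that $\epsilon>0$, and that
\begin{equation}\label{eq:hyper}
\lambda<\frac{\epsilon}{L_2G},\qquad
\eta<\frac{2(\epsilon-\lambda L_2G)}{L_1(\epsilon+\sigma^2)}.
\end{equation}
Then for every positive integer
\begin{equation}\label{eq:T}
T\ge\frac{2\Delta}{E\epsilon(2\eta-L_1\eta^2)-E\eta(L_1\eta\sigma^2+2\lambda L_2G)},
\end{equation}
the first $T$ rounds satisfy
\[
A_T:=\frac1{TE}\sum_{k=0}^{TE-1}\Ex\|\nabla\cL_k\|^2<\epsilon .
\]
\end{theorem}

The last term of Eq.~\eqref{eq:step} involves only the client's own gradient. It can therefore be absorbed into the left side, which removes Assumption~\ref{as3}.

\begin{corollary}[Rate without bounded gradients]\label{co1}
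Under Assumptions~\ref{as1}, \ref{as2} and~\ref{as4} alone, Theorem~\ref{th2} holds with $G$ replaced by $\sqrt{\epsilon+\sigma^2}$.
\end{corollary}

With exact gradients, for instance, any weight $\lambda<\sqrt\epsilon/L_2$ is admissible. Appendix~\ref{app:proofs} contains the complete proofs.

\section{Discussion}
We compare the two proofs in their structure, their dependence on the server, and their reading of the statement.

\subsection{Structure of the Proof}
Table~\ref{tab} lists what each argument uses. The drift estimate~\cite[Lemma~2]{tan} and the one-round bound~\cite[Theorem~1]{tan} are bypassed. What remains is the usual SGD calculation with one added line, Eq.~\eqref{eq:pen}. Little more can be removed, since Theorem~\ref{th2} reduces to the usual SGD bound when the penalty vanishes.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
 & Tan et al.~\cite{tan} & This note\\
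\midrule
Quantity tracked & regularized loss & supervised loss\\
Transitions analyzed & local step and aggregation & local step\\
Telescoping & within rounds, then across rounds & once\\
Clients subject to assumptions & all & one\\
Global prototypes & fixed weighted average & arbitrary\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs of the same rate.}
\label{tab}
\end{table}

\subsection{Independence from the Server}
Theorem~\ref{th2} applies to stale, compressed, noisy or adversarial prototypes, provided that the client's own assumptions hold. Other clients may drop out or use other optimizers. The initial prototypes are also unrestricted. This matters for \algfont{FedProto} itself: its Algorithm~1 leaves the initialization open, whereas the drift estimate for the first round needs $\bar C_0$ to be the average of the initial local prototypes.

\subsection{Reading of the Original Statement}
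Three conventions need to be fixed in~\cite{tan}, and Section~\ref{sec:ex} gives an example for each.

First, suppressing the class index is harmless for an average over classes. For a plain sum, the factor $J$ is necessary (Example~1).

Second, the main text and the proof of Lemma~2 in~\cite{tan} use the distance in Eq.~\eqref{eq:loss}, but one display in their appendix squares it. The theorem is false for the squared distance (Example~2). One may instead average unsquared distances over individual samples. Our proof then applies unchanged, with $\cL^*$ any lower bound on $\cL_S$.

Third, $\cL^*$ is described there only as the local optimum, and is used as a lower bound on the local objective. Eq.~\eqref{eq:opt} makes this precise. Restricting the infimum to the prototypes met during the run makes the theorem false for general initializations (Example~3). Appendix~\ref{app:extra} records the special case in which that restriction is allowed.

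\section{Examples}\label{sec:ex}
Each example has two clients with scalar parameters and one sample each, from the same class. Gradients are exact, $E=1$, and the server averages with equal weights after each round. Assumption~\ref{as1} holds with $L_1=1$. The quantities $A_T$ and $\Delta$ refer to the first client.

\paragraph{Example 1: the condition on $\lambda$ is sharp}
Take $f(\omega)=\omega$, $\lambda=1$ and any $\eta<1$. Let the supervised losses be $0$ and $-2\omega$. (The latter can be flattened beyond the range visited in $T$ rounds to make it bounded below.) Start the clients at $-1$ and $1$, with $\bar C_0=0$. Both gradients equal $-1$, so both clients and the global prototype move right by $\eta$ in every round. Hence $L_2=G=1$ and $A_T=1=\lambda L_2G$ for all $T$, and no $\epsilon\le\lambda L_2G$ is achieved. A plain sum over $J$ identical classes with weight $1/J$ produces the same run, so the factor $J$ cannot be dropped.

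\paragraph{Example 2: the squared distance}
Keep these supervised losses and starting points. Take $f(\omega)=2\omega$, $\eta=1/2$ and the penalty $\lambda|f(\omega)-\bar C|^2$ with $\lambda=1/8$. Both gradients again equal $-1$ at every step, and $L_2=2$, $G=1$, $\Delta=1/2$. For $\epsilon=1/2$, Eq.~\eqref{eq:hyper} holds and Eq.~\eqref{eq:T} reads $T\ge8$. Yet $A_T=1$ for all $T$.

\paragraph{Example 3: an optimum that depends on the run}
Let $h(u)=|u|$ for $|u|\ge1$ and $h(u)=(u^2+1)/2$ otherwise. Take $f(\omega)=\omega$, $\lambda=1$, $\eta=1/2$ and supervised losses $h(\omega-10)$ and $h(\omega-50)$, so that $L_2=1$ and $G=2$. Start the clients at $1$ and $40$, with $\bar C_0=0$. The second client never moves. The first stays in $[1,11]$, with gradient $0$ at step $0$ and $-2$ at steps $1,\dots,7$. Thus $A_8=7/2$.

Every $\bar C_k$ is either $0$ or greater than $20$, so $\cL(\omega;\bar C_k)\ge|\bar C_k-10|\ge10=\cL_0$ for all $\omega$ and $k$. An optimum over these prototypes alone would give $\Delta=0$. But for $\epsilon=3$ and any $\Delta\le1$, Eqs.~\eqref{eq:hyper} and~\eqref{eq:T} hold with $T=8$ and would promise $A_8<3$.

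\section{Conclusion}
The convergence rate of \algfont{FedProto} is a property of SGD on one client with a Lipschitz penalty. Tracking the supervised loss removes aggregation from the proof, keeps every constant, and extends the guarantee to arbitrary global prototypes.

\begin{thebibliography}{99}
\bibitem{tan} Y.~Tan, G.~Long, L.~Liu, T.~Zhou, Q.~Lu, J.~Jiang and C.~Zhang. FedProto: Federated prototype learning across heterogeneous clients. \emph{AAAI}, 2022. arXiv:2105.00243.
\bibitem{tiny} G.~Lee and D.~Choi. TinyProto: Communication-efficient federated learning with sparse prototypes in resource-constrained environments. arXiv:2507.04327.
\bibitem{dfpl} DFPL: Decentralized federated prototype learning across heterogeneous data distributions. arXiv:2505.04947.
\bibitem{ppfpl} PPFPL: Cross-silo privacy-preserving federated prototype learning against data poisoning attacks. arXiv:2504.03173.
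\bibitem{ufed} uFedProto: Unsupervised prototype based federated learning for non-IID load forecasting. arXiv:2612.47137.
\bibitem{dai} Y.~Dai et al. Tackling data heterogeneity in federated learning with class prototypes. arXiv:2212.02758.
\bibitem{hpro} H.~Wang et al. FedHPro: Federated hyper-prototype learning via gradient matching. arXiv:2605.13475.
\bibitem{gl} S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM J. Optim.} 23(4):2341--2368, 2013.
\bibitem{bcn} L.~Bottou, F.~E.~Curtis and J.~Nocedal. Optimization methods for large-scale machine learning. \emph{SIAM Review} 60(2):223--311, 2018.
\bibitem{bt} D.~P.~Bertsekas and J.~N.~Tsitsiklis. Gradient convergence in gradient methods with errors. \emph{SIAM J. Optim.} 10(3):627--642, 2000.
\bibitem{as} A.~Ajalloeian and S.~U.~Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051.
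\bibitem{trust} Who to trust? Aggregating client predictions in federated distillation. arXiv:2509.15147.
\bibitem{bcs} X.~Zhao et al. Decouple, purify and unite: Semantic-structural prototype learning for federated medical segmentation. arXiv:2610.04700.
\end{thebibliography}

\appendix
\section{Convergence Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{th1}}
\begin{proof}
Each local prototype is a mean of embeddings, and $\|\phi_{k+1}-\phi_k\|\le\eta\|g_k\|$. The triangle inequality and Assumption~\ref{as4} therefore give
\begin{equation}\label{eq:pen}
\cL_R(\omega_k;\bar C_k)-\cL_R(\omega_{k+1};\bar C_k)
\le\frac1J\sum_{j}\big\|C^{(j)}(\omega_k)-C^{(j)}(\omega_{k+1})\big\|
\le L_2\eta\|g_k\|.
\end{equation}
Substituting this and Assumption~\ref{as1} into Eq.~\eqref{eq:split} yields
\[
\cL_S(\omega_{k+1})-\cL_S(\omega_k)
\le-\eta\langle\nabla\cL_k,g_k\rangle+\frac{L_1\eta^2}{2}\|g_k\|^2+\lambda L_2\eta\|g_k\|.
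\]
Now apply $\Ex_k$. By Assumption~\ref{as2}, $\Ex_k[g_k]=\nabla\cL_k$ and $\Ex_k\|g_k\|^2\le\|\nabla\cL_k\|^2+\sigma^2$, which gives Eq.~\eqref{eq:step}.
\end{proof}

\subsection{Proof of Theorem~\ref{th2}}
\begin{proof}
Put $a=\eta-L_1\eta^2/2$ and $b=L_1\eta^2\sigma^2/2+\lambda L_2\eta G$. Eq.~\eqref{eq:hyper} says that $a\epsilon>b$, so $a>0$. Eq.~\eqref{eq:T} says that $\Delta\le TE(a\epsilon-b)$. By Eq.~\eqref{eq:step} and Assumption~\ref{as3},
\begin{equation}\label{eq:mean}
\Ex[\cL_S(\omega_{k+1})]+a\,\Ex\|\nabla\cL_k\|^2\le\Ex[\cL_S(\omega_k)]+b .
\end{equation}
Since $\cL_S\ge\cL^*$, all these expectations are finite by induction, and summing over $k<TE$ gives
\[
TE\,aA_T\;\le\;\cL_S(\omega_0)-\cL^*+TE\,b\;\le\;\Delta+TE\,b\;\le\;TE\,a\epsilon .
\]
If the initial penalty is positive, the second inequality is strict. If it is zero, the left side of Eq.~\eqref{eq:pen} is at most $0$ for $k=0$. The positive allowance for the penalty in that step is then unused, and the first inequality is strict. In both cases $A_T<\epsilon$.
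\end{proof}

\subsection{Proof of Corollary~\ref{co1}}
\begin{proof}
Set $G=\sqrt{\epsilon+\sigma^2}$, and define $a$ and $b$ as above. The inequality $u\le(u^2+G^2)/(2G)$ and Assumption~\ref{as2} give
\[
\Ex_k\|g_k\|\le\frac{\|\nabla\cL_k\|^2+\sigma^2+G^2}{2G}=G+\frac{\|\nabla\cL_k\|^2-\epsilon}{2G}.
\]
With $c=\lambda L_2\eta/(2G)$, Eq.~\eqref{eq:step} now yields Eq.~\eqref{eq:mean} for $a'=a-c$ and $b'=b-c\epsilon$. Here $b'>0$ because $\epsilon\le G^2$. Also $a'\epsilon-b'=a\epsilon-b>0$, so $a'>0$. The rest of the preceding proof applies to $a'$ and $b'$ without change.
\end{proof}

\section{Extra Result for Exact Averaging}\label{app:extra}
Nothing above depends on this appendix. It recalls the argument of~\cite{tan}, to show when the failure in Example~3 is excluded. Let $J=1$, and let all clients satisfy Assumptions~\ref{as1}--\ref{as4} with the same $\eta$ and $E$. Suppose that round $t$ uses $\bar C_{tE}=\sum_iq_iC_i(\omega_{i,tE})$ for fixed convex weights $q_i$ and every $t\ge0$, including $t=0$. Assumptions~\ref{as3} and~\ref{as4}, applied to all clients, give
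\[
\Ex\|\bar C_{(t+1)E}-\bar C_{tE}\|\le\sum_iq_iL_2\eta\sum_{e=0}^{E-1}\Ex\|g_{i,tE+e}\|\le L_2\eta EG .
\]
By the triangle inequality, an aggregation raises the expected regularized loss by at most $\lambda L_2\eta EG$. By Assumptions~\ref{as1} and~\ref{as2}, local step $k$ changes it by at most $L_1\eta^2\sigma^2/2-a\,\Ex\|\nabla\cL_k\|^2$. Adding these over a round gives their one-round bound in expectation,
\[
\Ex[\cL_{(t+1)E}]\le\Ex[\cL_{tE}]-a\sum_{e=0}^{E-1}\Ex\|\nabla\cL_{tE+e}\|^2+Eb .
\]
Hence $TE\,aA_T\le\cL_0-\Ex[\cL_{TE}]+TE\,b$. Under these additional hypotheses and Eq.~\eqref{eq:hyper}, any lower bound on the losses along the run may replace $\cL^*$, and $A_T<\epsilon$ whenever Eq.~\eqref{eq:T} holds strictly.

\end{document}
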